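# The complexity of optimal control with hysteresis: a polynomial method for one Preisach input

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 49L20, 47J40, 49M25, 65Y20, 68Q17.

*Key words and phrases.* Preisach operator, global optimization, dynamic programming, min-plus factorization, computational complexity.

## Abstract

We study the global solution of control problems for ordinary differential systems with hysteresis, for bounded Lipschitz data, fixed dimensions and a fixed horizon. For Preisach operators with one common scalar input, we compute an ε-optimal control with a number of operations polynomial in 1/ε, although the state space is infinite dimensional. The method rests on a uniform approximation of the value function by a min-plus product of matrices of polynomial size. The worst-case complexity is $\exp\Theta(\varepsilon^{-1/2})$ for arbitrary Lipschitz functions of the Preisach memory, and $\exp\Theta(\varepsilon^{-1})$ for arbitrary Lipschitz hysteresis operators. For two Preisach operators with independent inputs, no polynomial method exists unless P = NP.

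## 1 Introduction

Magnetic, piezoelectric and elastoplastic devices remember the extrema of their past inputs, and the Preisach operator is the standard model of this memory. Its theory can be found in the monographs by Mayergoyz [11], Visintin [17], and Brokate and Sprekels [7]. For optimality conditions and generalized derivatives in problems with hysteresis, we refer to Brokate [4], [5] and to Brokate and Krejčí [6].

We consider the control system

$$z'=f(t,z,y,u)\ \text{ in }[0,T],\qquad z(0)=x\in\mathbb R^N, \tag{1.1}$$

$$y=W[v],\qquad v(t)=g(z(t)), \tag{1.2}$$

$$u(t)\in U\subset\mathbb R^m, \tag{1.3}$$

where $W$ is a hysteresis operator with scalar input and with values in $\mathbb R^d$. The cost is

$$J(u)=\int_0^T L(t,z,y,u)\,dt+\Phi(z(T),y(T)). \tag{1.4}$$

Sprekels and Tiba [13] sought a rigorous numerical method for such problems. They discretized the system, evaluating $W$ on finite strings, and proposed a descent algorithm based on Clarke's generalized gradient. As they point out, its convergence is not guaranteed. Since the problem is nonconvex, a stationary point would in any case give no global information.

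Dynamic programming does give global information. For Preisach hysteresis it was developed by Belbas and Mayergoyz [3] and by Bagagiolo [2], who characterized the value function as the viscosity solution of an infinite dimensional Hamilton–Jacobi equation. Discretization with $n$ input levels turns the memory into a finite state machine, as used by Tan, Baras and Krishnaprasad [15] for positioning problems. This machine has $2^n$ states.

We show that the exponential cost can be avoided, and we identify limits to this. Let the data be bounded and Lipschitz, and let their bounds, $T$ and the dimensions be fixed. The worst-case number of operations needed to find $\inf J$ within $\varepsilon$ is as follows.

| Lipschitz operators $W$ with one scalar input | Complexity |
|---|---|
| Preisach operators | $\varepsilon^{-\Theta(1)}$ |
| arbitrary functions of the Preisach memory | $\exp\Theta(\varepsilon^{-1/2})$ |
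| arbitrary hysteresis operators | $\exp\Theta(\varepsilon^{-1})$ |

The first line is the main result, and we know of no earlier polynomial bound for this problem. It needs no convexity, differentiability or controllability. It provides ε-optimal controls, and it approximates the value function for all initial memories at once. The exponent is large and grows with the dimensions, so we make no claim of practical efficiency.

Several ideas come from other fields. Terzi and Mungan [16] describe the nested loops of the Preisach transition graph, which can be left only through their endpoints. Summarizing nested subsystems by entry–exit costs is a standard technique for pushdown and hierarchical machines, see Reps et al. [12] and Stefansson and Johansson [14]. Frydrych [9] treats Preisach memories as stacks in order to simulate two-stack automata, and the same analogy underlies our last section. Other min-plus compressions of value functions are studied by Akian et al. [1]. Our unconditional lower bounds use the hidden-bump argument of information-based complexity, cf. Chow and Tsitsiklis [8].

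Section 2 contains the hypotheses and a discretization of first order. In Section 3 we factorize the discrete value function and obtain the polynomial algorithm. Section 4 proves the remaining bounds in the table. Section 5 shows that a second, independent Preisach input makes the problem NP-hard.

All norms are maximum norms.

## 2 Discretization

We fix $N,m,d\ge 1$, $T>0$ and $M\ge1$. The positive constants $C,c$ depend only on these numbers. Controls are measurable, and we assume:

**(H)** The set $U\subset[-M,M]^m$ is nonempty and compact. The mappings $f,g,L,\Phi$ are bounded by $M$ and $M$-Lipschitz in all their arguments. Moreover, $|g|\le1$ and $|x|\le M$.

The bound $|g|\le 1$ only normalizes the input.

A hysteresis operator has the form $W[v](t)=W_f(v(\min\{\cdot,t\}))$. Its generating functional $W_f$ satisfies $W_f(v\circ\varphi)=W_f(v)$ for every continuous nondecreasing map $\varphi$ of $[0,T]$ onto itself [7]. We write $\tilde W_f(v_0,\dots,v_i)$ for the value of $W_f$ on the polygon through $v_0,\dots,v_i$.

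The set $\Psi$ of *memory curves* consists of the 1-Lipschitz functions $\psi:[0,1]\to\mathbb R$ with $\psi(1)=0$. An input value $v\in[-1,1]$ acts on $\Psi$ by

$$(F_v\psi)(r)=\max\{v-r,\min\{v+r,\psi(r)\}\}.$$

We have $(F_v\psi)(0)=v$, and $F_wF_v\psi=F_w\psi$ if $v$ lies between $\psi(0)$ and $w$. Also,

$$\|F_v\psi-F_w\chi\|\le\max\{|v-w|,\|\psi-\chi\|\}. \tag{2.1}$$

From the initial memory $\psi_0$, the polygon through $v_0,\dots,v_i$ produces the memory $F_{v_i}\cdots F_{v_0}\psi_0$. This extends to continuous inputs, and the resulting memory $\psi(t)$ is 1-Lipschitz in $(v,\psi_0)$ in the sense of (2.1), see [7, Ch. 2]. Its value at $r$ is the output of the play operator with threshold $r$.

We distinguish three classes $\mathcal P\subset\mathcal M\subset\mathcal H$.

- $\mathcal H$ consists of the hysteresis operators for which $W_f$ is bounded by $M$ and $M$-Lipschitz.
- $\mathcal M$ consists of the operators $W[v](t)=Q(\psi(t))$, where $Q:\Psi\to\mathbb R^d$ is bounded by $M$ and $M$-Lipschitz.
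- $\mathcal P$ consists of the *Preisach operators*, for which

$$Q(\psi)=\int_{[0,1]}q(r,\psi(r))\,d\nu(r). \tag{2.2}$$

In (2.2), $\nu$ is a Borel probability measure, and $q$ is Borel, bounded by $M$ and $M$-Lipschitz in its second argument. After scaling, and for suitable $M$, the class $\mathcal P$ contains the play, the stop, the Prandtl–Ishlinskii operators of finite total weight, and the Preisach operators with bounded, compactly supported density. For $W\in\mathcal H$, every control determines a unique state by the contraction principle.

An *operation* is an arithmetic operation, a comparison, a rounding, a storage access, or one evaluation of $f,g,L,\Phi,\psi_0$ or $\tilde W_f$. For every $n$, a $1/n$-dense subset $U_n\subset U$ with at most $Cn^m$ points is assumed to be given.

The first lemma is the classical wiping-out rule.

**Lemma 2.1** *Let $\psi\in\Psi$ and $\rho\in[0,1]$. If $|v-\psi(\rho)|\le\rho$, then $F_v\psi=\psi$ on $[\rho,1]$. If $v=\psi(\rho)+\sigma\rho$ with $\sigma=\pm1$, then in addition $(F_v\psi)(r)=v-\sigma r$ on $[0,\rho]$.*

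**Proof.** For $r\ge\rho$ we have $|\psi(r)-v|\le(r-\rho)+\rho=r$. For $r\le\rho$ and $\sigma=1$ we have $\psi(r)\le\psi(\rho)+\rho-r=v-r$. The case $\sigma=-1$ is symmetric. □

Let $h=1/n$ and $\Gamma=\{-1,-1+2h,\dots,1\}$. We identify the signs $\pm$ with $\pm1$. For a word $\omega\in\{-,+\}^n$, let $\psi_\omega\in\Psi$ have slope $-\omega_j$ on $[(j-1)h,jh]$. Then $\psi_\omega(0)=h\sum_j\omega_j\in\Gamma$.

**Lemma 2.2**

(a) *For each $\psi\in\Psi$, a word with $\|\psi_\omega-\psi\|\le h$ can be found in $Cn$ operations.*

(b) *If $W\in\mathcal M$, then $Q(\psi_\omega)=\tilde W_f(b_n,\dots,b_1)$, where $b_j=\psi_\omega(jh)+\omega_jjh$.*

(c) *Let $v=\psi_\omega(0)$, $\sigma=\pm1$ and $v+2\sigma h\in\Gamma$. Then $\omega$ contains the letter $-\sigma$. Let $j$ be its first place, and let $\omega'$ arise by flipping this letter. Then $F_{v+2\sigma h}\psi_\omega=\psi_{\omega'}$.*

(d) *If $W\in\mathcal P$, the increment $Q(\psi_{\omega'})-Q(\psi_\omega)$ in* (c) *depends only on $j,\sigma,v$. It equals*

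$$D_j^\sigma(v)=\tilde W_f(\sigma,a,v+2\sigma h)-\tilde W_f(\sigma,a,v),\qquad a=v-2\sigma(j-1)h\in\Gamma. \tag{2.3}$$

**Proof.** (a) Choose the letters in the order $\omega_n,\dots,\omega_1$. If $|\psi(jh)-\psi_\omega(jh)|\le h$, then $\psi((j-1)h)$ is within $h$ of one of the numbers $\psi_\omega(jh)\pm h$. This gives the bound at all nodes. Between consecutive nodes, $\psi_\omega-\psi$ is monotone.

(b) By **Lemma 2.1** and downward induction, the memory agrees with $\psi_\omega$ on $[(j-1)h,1]$ after the input $b_j$.

(c) Since $v\neq\sigma$, the letter $-\sigma$ occurs. We have $v+2\sigma h=\psi_\omega(jh)+\sigma jh$, so **Lemma 2.1** applies with $\rho=jh$.

(d) The two curves coincide on $[jh,1]$, and on $[0,jh]$ both are determined by $j,\sigma,v$. By (2.2), so is the increment.

To identify it, take $\sigma=1$, the other case being symmetric. The first $j-1$ letters are $+$, so $a\ge-1$. Also $v+2h\le1$, so $a\le1-2jh$. The input $1$ produces the word $+\cdots+$ from any memory. The descent to $a$ flips at least its first $j$ letters, and the ascent to $v$ restores the first $j-1$. Thus the string $(1,a,v)$ produces a word with the same $j$ and $v$ as $\omega$, and (2.3) follows. □

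Next we discretize time, state and control. Put

$$k=\lceil 2M^2Tn\rceil,\qquad \Delta t=T/k,\qquad t_i=i\Delta t,\qquad \kappa=h\Delta t.$$

Let $[\,\cdot\,]$ denote componentwise rounding to $\kappa\mathbb Z$, and $\langle\cdot\rangle$ rounding to $\Gamma$, with fixed rules for ties. Let $\mathcal U_n$ be the set of step functions $w:[0,1)\to U_n$ with at most $N+2$ pieces, whose endpoints are multiples of $h$. Then

$$|\mathcal U_n|\le Cn^{m(N+2)+N+1}.$$

We set $\bar f_i(z,y,w)=\int_0^1f(t_i,z,y,w(s))\,ds$, and define $\bar L_i$ in the same way.

The discrete problem is to minimize

$$J_n(w)=\Delta t\sum_{i=0}^{k-1}\bar L_i(z_i,y_i,w_i)+\Phi(z_k,y_k) \tag{$\mathbf P_n$}$$

over $w=(w_i)\in\mathcal U_n^k$, subject to

$$z_0=[x],\qquad z_{i+1}=[z_i+\Delta t\,\bar f_i(z_i,y_i,w_i)],\qquad v_i=\langle g(z_i)\rangle. \tag{2.4}$$

Here $y_i$ may be generated from $v_0,\dots,v_i$ by any rule such that

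$$|y_i-\tilde W_f(v_0,\dots,v_i)|\le(M+2T)h. \tag{2.5}$$

Since $|z_{i+1}-z_i|\le2M\Delta t$, we have $|g(z_{i+1})-g(z_i)|\le h$. Hence $|v_{i+1}-v_i|\le3h$, that is,

$$v_{i+1}-v_i\in\{-2h,0,2h\}. \tag{2.6}$$

Each $w$ defines a piecewise constant control by $u^w(t_i+s\Delta t)=w_i(s)$.

**Proposition 2.3** *Assume* (H), *$W\in\mathcal H$ and* (2.5). *Then $|J(u^w)-J_n(w)|\le Ch$ for every $w$, and $|\min J_n-\inf J|\le Ch$.*

**Proof.** Let $u$ be a control with state $(z,y)$, and put $u_i(s)=u(t_i+s\Delta t)$. Suppose that $w$ satisfies, for all $i$,

$$\big|(\bar f_i,\bar L_i)(z(t_i),y(t_i),u_i)-(\bar f_i,\bar L_i)(z(t_i),y(t_i),w_i)\big|\le Ch. \tag{2.7}$$

The functions $z$, $v=g(z)$ and $y$ are $C$-Lipschitz in time. Put $e_i=\max_{l\le i}|z(t_l)-z_l|$. On $[0,t_i]$, the polygon through the points $(t_l,v_l)$ is within $C(e_i+h)$ of $v$. The Lipschitz continuity of $W_f$ and (2.5) give

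$$|y(t_i)-y_i|\le C(e_i+h).$$

Now (1.1), (2.4) and (2.7) imply

$$e_{i+1}\le e_i+C\Delta t\,(e_i+h)+\kappa,\qquad e_0\le\kappa.$$

The discrete Gronwall inequality yields $e_k\le Ch$. Using the second component of (2.7), we obtain $|J(u)-J_n(w)|\le Ch$.

Condition (2.7) is trivial for $u=u^w$. It remains to find a suitable $w$ for an arbitrary $u$. The first vector in (2.7) belongs to the convex hull of the compact set $(f,L)(t_i,z(t_i),y(t_i),U)\subset\mathbb R^{N+1}$. By Carathéodory's theorem, it is also produced by a step function with at most $N+2$ pieces. Move the values of this function to $U_n$ and round its break points to multiples of $h$. This changes the vector by at most $Ch$. □

## 3 Factorization

In this section $W\in\mathcal P$. Let $V(s,x,\psi)$ be the infimum of the cost for the problem on $[s,T]$ with $z(s)=x$ and initial memory $\psi$. Then

$$|V(s,x,\psi)-V(s',x,\psi)|\le C|s-s'|. \tag{3.1}$$

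To see this, extend the trajectory that starts later backwards by the constant $x$, which does not change its output. Then apply Gronwall's lemma to the two trajectories with the same control.

A *position* is a triple $p=(i,z,y)$ with

$$0\le i\le k,\qquad z\in\kappa\mathbb Z^N,\qquad y\in\kappa\mathbb Z^d,\qquad |z|,|y|\le(2M+1)(T+1).$$

The set $P$ of positions has at most $Cn^\lambda$ elements, where $\lambda=2(N+d)+1$. A position records the output, but not the memory.

To $(s,x,\psi)$ we associate a pair $(p,\omega)$ as follows. Take a word $\bar\omega$ for $\psi$ from **Lemma 2.2**(a), and set

$$i=\lfloor s/\Delta t\rfloor,\qquad z=[x],\qquad \psi_\omega=F_{\langle g(z)\rangle}\psi_{\bar\omega},\qquad y=[Q(\psi_\omega)]. \tag{3.2}$$

By **Lemma 2.2**, this is well defined and takes at most $Cn^2$ operations.

Matrices have entries in $\mathbb R\cup\{\infty\}$, and **all matrix products are min-plus products**:

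$$(AB)(p,p'')=\min_{p'}\{A(p,p')+B(p',p'')\}.$$

This product is associative and distributes over the entrywise minimum $\wedge$. The identity $I$ has $0$ on the diagonal and $\infty$ elsewhere. We also write $\infty$ for a matrix with no finite entry.

**Theorem 3.1** *Assume* (H) *and $W\in\mathcal P$. Put $\mu=6(N+d)+4+m(N+2)$. For every $n$, one can compute in $Cn^\mu$ operations a matrix $A_0$ with rows indexed by $P$, square matrices $A_1^\pm,\dots,A_n^\pm$ of order $3|P|$, and a column $A_{n+1}$, such that*

$$\Big|V(s,x,\psi)-\big(A_0A_1^{\omega_1}A_2^{\omega_2}\cdots A_n^{\omega_n}A_{n+1}\big)(p)\Big|\le\frac Cn \tag{3.3}$$

*for all $s\in[0,T]$, $|x|\le M$ and $\psi\in\Psi$, with $(p,\omega)$ given by* (3.2).

*For each such triple, a piecewise constant control with cost at most $V(s,x,\psi)+C/n$ is obtained in $Cn^\mu$ further operations. In particular, for $0<\varepsilon\le 1$, a globally ε-optimal control for* (1.1)–(1.4) *is computed in $C\varepsilon^{-\mu}$ operations.*

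**Proof.** *Step 1: the discrete dynamics.* Starting from (3.2), we run (2.4) and update the word and the output as follows. If $v_{i+1}=v_i$, both remain unchanged. If $v_{i+1}=v_i+2\sigma h$, we flip the first letter $-\sigma$, say at place $j$, and set

$$y_{i+1}=y_i+[D_j^\sigma(v_i)].$$

By (2.6) there are no other cases.

By **Lemma 2.2**, the current word $\omega$ always satisfies

$$\psi_\omega(0)=v_i,\qquad |y_i-Q(\psi_\omega)|\le(k+1)\kappa\le2Th.$$

By (2.1), $\psi_\omega$ is within $h$ of the memory that the same string produces from $\psi$. Thus (2.5) holds. These bounds and $|z_{i+1}-z_i|\le 2M\Delta t$ also show that the trajectory stays in $P$.

Let $V_n(p,\omega)$ be the minimal discrete cost from $(p,\omega)$. **Proposition 2.3** applies from any grid time with the same constants. Together with (3.1), it gives

$$|V(s,x,\psi)-V_n(p,\omega)|\le Ch. \tag{3.4}$$

The same comparisons show that a discrete minimizer yields a $Ch$-optimal control on $[s,T]$.

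*Step 2: walks.* We define $P\times P$ matrices $B^0$ and $B_j^\sigma$. Let $p=(i,z,y)$, $p'=(i+1,z',y')$, $v=\langle g(z)\rangle$ and $v'=\langle g(z')\rangle$. Consider

$$\min\big\{\Delta t\,\bar L_i(z,y,w):\ w\in\mathcal U_n,\ [z+\Delta t\,\bar f_i(z,y,w)]=z'\big\},$$

with $\min\emptyset=\infty$. This number is

- the entry $B^0(p,p')$, if $v'=v$ and $y'=y$;
- the entry $B_j^\sigma(p,p')$, if $v'=v+2\sigma h$, the expression (2.3) is defined, and $y'=y+[D_j^\sigma(v)]$.

All other entries are $\infty$.

Call a matrix *advancing* if its finite entries lead to strictly larger time indices. Any product of $k+1$ advancing matrices is $\infty$. For advancing $B$, put

$$B^*=I\wedge B\wedge B^2\wedge\dots\wedge B^k.$$

The identity $B^*=I\wedge BB^*$ determines the rows of $B^*$ in order of decreasing time, in $C|P|^3$ operations.

For $0\le j\le n$, let $G_j$ be the following directed graph on the words of length $j$. Every vertex has a loop labelled $B^0$. If a word contains $-\sigma$, first at place $l$, then an edge labelled $B_l^\sigma$ leads to the word with this letter flipped. The weight of a walk is the product of its labels, and the empty walk has weight $I$.

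Let $\omega$ have length $j$. For $\tau=\pm$, let $K^\tau(\omega)$ be the entrywise minimum of the weights of all walks in $G_j$ from $\omega$ to the constant word $\tau^j$. Let $K^0(\omega)$ be the corresponding minimum over all walks from $\omega$, with free endpoint.

Let $\phi(i,z,y)$ equal $\Phi(z,y)$ if $i=k$, and $\infty$ otherwise. For the pairs (3.2), and all pairs reachable from them,

$$V_n(p,\omega)=\big(K^0(\omega)\,\phi\big)(p). \tag{3.5}$$

Indeed, the finite terms in the expansion of the right-hand side describe exactly the trajectories of Step 1, with the cheapest control chosen for each transition.

*Step 3: adding one letter.* Let $\omega$ have length $j-1$, and let $\sigma=\pm$. The words of $G_j$ that end in $\sigma$ form a copy of $G_{j-1}$, with the same labels. Exactly one edge leaves this copy. It goes from $(-\sigma)^{j-1}\sigma$ to $(-\sigma)^j$ and has label $B_j^{-\sigma}$.

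A walk from $\omega\sigma$ either stays in the copy, in which case it cannot end at $(-\sigma)^j$, or can be split at its first use of that edge. Put $X_j^{\sigma,\tau}=K^\tau(\sigma^j)$. For $\tau\in\{-,0,+\}$ we obtain

$$K^\tau(\omega\sigma)=
\begin{cases}
K^\tau(\omega)\wedge K^{-\sigma}(\omega)\,B_j^{-\sigma}X_j^{-\sigma,\tau},&\tau\ne-\sigma,\\[2pt]
K^{-\sigma}(\omega)\,B_j^{-\sigma}X_j^{-\sigma,\tau},&\tau=-\sigma.
\end{cases} \tag{3.6}$$

This relation is min-plus linear in the block row $\mathbf K=(K^-,K^0,K^+)$. It reads $\mathbf K(\omega\sigma)=\mathbf K(\omega)A_j^\sigma$, where

$$A_j^+=\begin{pmatrix}B_j^-X_j^{-,-}&B_j^-X_j^{-,0}&B_j^-X_j^{-,+}\\ \infty&I&\infty\\ \infty&\infty&I\end{pmatrix},\qquad
A_j^-=\begin{pmatrix}I&\infty&\infty\\ \infty&I&\infty\\ B_j^+X_j^{+,-}&B_j^+X_j^{+,0}&B_j^+X_j^{+,+}\end{pmatrix}. \tag{3.7}$$

For the empty word, all three blocks of $\mathbf K$ equal $Z=(B^0)^*$. Set $A_0=(Z,Z,Z)$, and let $A_{n+1}$ be the block column with entries $\infty,\phi,\infty$. Then (3.5) becomes

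$$V_n(p,\omega)=\big(A_0A_1^{\omega_1}\cdots A_n^{\omega_n}A_{n+1}\big)(p). \tag{3.8}$$

In view of (3.4), this proves (3.3).

*Step 4: computing the factors.* We have $X_0^{\sigma,\tau}=Z$. Given the six matrices at level $j-1$, put

$$H^\sigma=X_{j-1}^{\sigma,-\sigma}B_j^{-\sigma},\qquad
Y^{\sigma,\tau}=\begin{cases}X_{j-1}^{\sigma,\tau},&\tau\ne-\sigma,\\ \infty,&\tau=-\sigma.\end{cases}$$

For $\omega=\sigma^{j-1}$, relation (3.6) says that

$$X_j^{\sigma,\tau}=Y^{\sigma,\tau}\wedge H^\sigma X_j^{-\sigma,\tau}.$$

Substitute the same relation for $-\sigma$ and iterate. The matrices $H^\pm$ are advancing, so the iteration terminates and gives

$$X_j^{\sigma,\tau}=(H^\sigma H^{-\sigma})^*\big(Y^{\sigma,\tau}\wedge H^\sigma Y^{-\sigma,\tau}\big). \tag{3.9}$$

Each level therefore takes $C|P|^3$ operations. Forming the matrices $B^0,B_j^\sigma$ takes $Cn|P|(|P|+|\mathcal U_n|)$ operations. Since $\mu=3\lambda+1+m(N+2)$ and $N+1\le 2\lambda$, the total is at most $Cn^\mu$.

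*Step 5: the control.* At each time step, at most three successor words are possible. For each of them, multiplying (3.8) from the right gives the values at all positions in $Cn|P|^2$ operations. We then choose $w_i\in\mathcal U_n$ to minimize the step cost plus the value of the successor. By Bellman's principle this produces a discrete minimizer. It takes $Ck(n|P|^2+|\mathcal U_n|)\le Cn^\mu$ operations. □

The proof gives the following procedure.

**Algorithm 3.2**

1. Evaluate the increments (2.3) and form $B^0$ and $B_j^\pm$.
2. Set $X_0^{\sigma,\tau}=(B^0)^*$.
3. For $j=1,\dots,n$, compute $X_j^{\sigma,\tau}$ by (3.9) and $A_j^\pm$ by (3.7).
4. Round the initial data by (3.2).
5. Choose the controls successively, using (3.8) for the values of the successors.

**Remark.** Steps 1–3 do not depend on the initial memory. They use only $O(n^2)$ values of $W$, all on first-order reversal curves, so the Preisach density need not be identified.

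**Remark.** Exact real arithmetic is not needed. Let $T$ be rational, and let the data be evaluated with error at most $\kappa/4$, with one fixed approximation for each argument. Then (2.6) still holds, and the error estimates change only in their constants. If the costs are also rounded to $\kappa\mathbb Z$, every finite matrix entry is $\kappa$ times an integer with $O(\log n)$ digits. The number of bit operations is thus polynomial too.

State constraints can be included, up to a tolerance.

**Corollary 3.3** *Under the assumptions of* **Theorem 3.1**, *let $c_1(t,z,y)$ and $c_2(z,y)$ be bounded by $M$ and $M$-Lipschitz. Suppose that some control satisfies $c_1\le0$ on $[0,T]$ and $c_2\le0$ at time $T$, and let $J^*$ be the infimum of $J$ over these controls. For $0<\varepsilon\le1$, one can compute in $C\varepsilon^{-3\mu}$ operations a control with $J(u)\le J^*+\varepsilon$ that violates the constraints by at most $C\varepsilon$.*

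**Proof.** Put $\Pi(u)=\int_0^T(c_1)_+\,dt+(c_2(z(T),y(T)))_+$. The cost $\varepsilon^2J+\Pi$ satisfies (H) with $2M$ in place of $M$. Minimizing it within $\varepsilon^3$, we get

$$\varepsilon^2J(u)+\Pi(u)\le\varepsilon^2J^*+\varepsilon^3.$$

Hence $J(u)\le J^*+\varepsilon$ and $\Pi(u)\le C\varepsilon^2$. Along the trajectory, $(c_1)_+$ is bounded and $C$-Lipschitz in time. Its integral is therefore at least $c\,(\max(c_1)_+)^2$, and the assertion follows. □

**Remark.** For a target memory $\psi^*\in\Psi$, the distance $\int_0^1|\psi(r)-\psi^*(r)|\,dr$ has the form (2.2) and can be appended to $y$. The results thus cover costs and constraints on the whole final memory, as in optimal demagnetization.

## 4 Complexity

Let $\operatorname{comp}(\varepsilon,\mathcal K)$ be the least number of operations with which an algorithm can determine $\inf J$ within $\varepsilon$, in the worst case over the data in (H) and $W\in\mathcal K$. We write $a\asymp b$ if $cb\le a\le Cb$.

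**Theorem 4.1** *For all sufficiently small $\varepsilon$,*

$$\log\operatorname{comp}(\varepsilon,\mathcal P)\asymp\log\frac1\varepsilon,\qquad
\log\operatorname{comp}(\varepsilon,\mathcal M)\asymp\varepsilon^{-1/2},\qquad
\log\operatorname{comp}(\varepsilon,\mathcal H)\asymp\varepsilon^{-1}.$$

*The upper bounds include the computation of an ε-optimal control. The lower bounds hold for the number of evaluations of $\tilde W_f$ alone, and also for randomized algorithms that succeed with probability at least $2/3$.*

We first show how to store signs in the memory and how to read them. Let $\delta>0$, $2\ell\delta\le1$ and $s\in\{-1,1\}^\ell$, and put

$$\chi_s(r)=\sum_{i=1}^{\ell}s_i\,\big(\delta-|r-(2i-1)\delta|\big)_+ .$$

The $i$-th *pulse* of $s$ is the polygon through

$$0,\qquad 2is_i\delta,\qquad -(2i-2)s_i\delta,\qquad 0.$$

**Lemma 4.2** *Applied in the order $i=\ell,\dots,1$ to any memory that vanishes on $[2\ell\delta,1]$, the pulses produce $\chi_s$. They are bounded by $2\ell\delta$, and their total variation is $4\ell^2\delta$. Moreover,*

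$$\int_0^1(F_{2i\delta}\chi_s)(r)\,dr=\delta^2\Big(2i^2+\sum_{l>i}s_l\Big),\qquad 0\le i\le\ell. \tag{4.1}$$

**Proof.** Suppose that the memory equals $\chi_s$ on $[2i\delta,1]$, and apply **Lemma 2.1** along the $i$-th pulse. The value $2is_i\delta$ produces $s_i(2i\delta-r)$ on $[0,2i\delta]$. The next value replaces this by $s_i(r-(2i-2)\delta)$ on $[0,(2i-1)\delta]$. The memory now equals $\chi_s$ on $[(2i-2)\delta,1]$, and the return to $0$ does not change it there. This proves the first assertion by induction.

The variation of the $i$-th pulse is $(8i-4)\delta$, and these numbers sum to $4\ell^2\delta$. Finally, $F_{2i\delta}\chi_s$ equals $2i\delta-r$ on $[0,2i\delta]$ and $\chi_s$ elsewhere, which gives (4.1). □

**Proof of Theorem 4.1.** *Upper bounds.* The class $\mathcal P$ is covered by **Theorem 3.1**. In the other cases we take $n\asymp1/\varepsilon$, solve $(\mathbf P_n)$ by dynamic programming over its reachable states, and apply **Proposition 2.3**.

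For $\mathcal H$, take $y_i=\tilde W_f(v_0,\dots,v_i)$. A state consists of $i$, $z_i$ and this string. By (2.6), at most $3^k$ strings occur at each time. The work is $3^k$ times a polynomial in $n$, as required.

For $\mathcal M$, update the word $\omega$ as in Section 3 and take $y_i=Q(\psi_\omega)$, which is available by **Lemma 2.2**(b). A state is now $(i,z_i,\omega)$. We count the words $\omega$ that can be reached in at most $k$ steps.

Suppose that some letter has been flipped, and let $j$ be the largest place at which this happened. For $l\le j$, let $i_l$ be the last step that flips a place $\ge l$. Then $i_j\le\dots\le i_1$. Just after step $i_l$, the first $l$ letters are equal, and their common value is the final letter $\omega_l$. Hence, if $l<j$ and $\omega_l\ne\omega_{l+1}$, each of the first $l$ letters is flipped between steps $i_{l+1}$ and $i_l$. It follows that $i_l-i_{l+1}\ge l$.

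The set $\Lambda$ of these $l$ therefore has sum at most $k$. With $\theta=k^{-1/2}$, the number of sets of positive integers with sum at most $k$ is bounded by

$$e^{\theta k}\prod_{l\ge1}(1+e^{-\theta l})\le e^{\theta k+1/\theta}=e^{2\sqrt k}.$$

The word $\omega$ is determined by $j$, $\omega_j$, $\Lambda$ and the initial word. Thus at most $1+2ne^{2\sqrt k}$ words are reachable, and the work is at most $\exp(C\sqrt n)$.

*Lower bounds.* It suffices to treat $N=m=d=1$, since further components can be left unused. Take $z'=u$, $U=[-1,1]$, $x=0$, $\psi_0=0$ and $\Phi=0$. Let $g(z)=z$ and $L=y$, both truncated to $[-1,1]$. Put $\delta=5\varepsilon/T$.

In each class we construct a finite family $\mathcal S$ of operators with these properties:

(i) their values lie in $[-\delta,0]$;

(ii) on each input, at most one of their generating functionals is nonzero;

(iii) each generating functional takes the value $-\delta$ on a polygon that starts at $0$ and has variation at most $T/2$.

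Following this polygon at unit speed and then resting shows that $\inf J\le-\delta T/2<-2\varepsilon$ for each member of $\mathcal S$. For $W=0$ we have $\inf J=0$. So no answer is correct for both.

Run an algorithm with at most $E$ evaluations on $W=0$. By (ii), there is a member of $\mathcal S$ that is nonzero on some queried string with probability at most $E/|\mathcal S|$. Outside this event, the algorithm gives the same answer for this member as for $W=0$. Hence $2/3-E/|\mathcal S|\le1/3$, that is, $E\ge|\mathcal S|/3$.

For $\mathcal P$, take

$$Q_j(\psi)=-(\delta-|\psi(0)-2j\delta|)_+,\qquad j\in\mathbb N,\quad 2j\delta\le\min\{1,T/2\}.$$

This family has at least $c/\varepsilon$ members.

For $\mathcal M$, take $\ell=\lfloor\sqrt{T/(8\delta)}\rfloor$ and

$$Q_s(\psi)=-(\delta-\|\psi-\chi_s\|)_+,\qquad s\in\{-1,1\}^\ell.$$

Distinct curves $\chi_s$ have distance $2\delta$, which gives (ii). **Lemma 4.2** gives (iii). The family has $2^\ell\ge\exp(c\varepsilon^{-1/2})$ members.

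For $\mathcal H$, take $\ell=\lfloor T/(16\delta)\rfloor$, and let $v^s$ be the polygon through $0,4s_1\delta,0,\dots,4s_\ell\delta,0$. Consider the Fréchet pseudometric

$$d_F(v,w)=\inf_\varphi\|v-w\circ\varphi\|\le\|v-w\|,$$

where $\varphi$ ranges over the increasing homeomorphisms of $[0,T]$. Every continuous nondecreasing surjection $\varphi$ is a uniform limit of such maps, so $d_F(v\circ\varphi,v)=0$. Therefore

$$W_f^s(v)=-(\delta-d_F(v,v^s))_+$$

generates an operator in $\mathcal H$ with properties (i) and (iii).

To prove (ii), let $\|v-w\|<\delta$ with $w=v^s\circ\varphi$. The set $\{|w|>2\delta\}$ consists of $\ell$ intervals. Each lies in $\{|v|>\delta\}$ and meets $\{|v|>3\delta\}$, and together they cover the latter set. Consecutive intervals are separated by a zero of $w$, at which $|v|<\delta$. Thus exactly $\ell$ components of $\{|v|>\delta\}$ meet $\{|v|>3\delta\}$, and the signs of $v$ on them are $s_1,\dots,s_\ell$. So $v$ determines $s$. The family has $2^\ell\ge\exp(c/\varepsilon)$ members. □

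Let $\mathcal R\in\mathcal P$ be the Prandtl–Ishlinskii operator given by

$$Q(\psi)=\int_0^1\psi(r)\,dr,\qquad\psi_0=0. \tag{4.2}$$

Even this operator has no accurate model with polynomially many states. Hence **Theorem 3.1** cannot be obtained by replacing $W$ with a small finite state machine.

**Proposition 4.3** *Let a deterministic model reproduce $\mathcal R[v]$ with uniform error less than $\varepsilon$ for all inputs with $v(0)=0$ and $|v|,|v'|\le1$. Suppose that its output after time $T/2$ depends on the earlier input only through a state from a finite set. If $\varepsilon$ is small, this set has at least $\exp(c\varepsilon^{-1/4})$ elements.*

**Proof.** Take $\delta=\sqrt\varepsilon$ and $\ell=\lfloor\sqrt{T/(8\delta)}\rfloor$. Each $\chi_s$ can be written by time $T/2$. Let $s\ne s'$, and let $i+1$ be the last place at which they differ. Continue both inputs by the same ascent to $2i\delta$. By (4.1), the outputs then differ by $2\varepsilon$. The $2^\ell$ sequences $s$ must therefore lead to different states. □

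## 5 Hardness

**Theorem 3.1** allows several Preisach operators, provided that they share their input. We now show that this condition cannot be dropped unless P = NP. With $\mathcal R$ from (4.2), consider the fixed system

$$z_\alpha'=u_\alpha,\qquad |u_\alpha|\le1,\qquad z_\alpha(0)=0,\qquad y_\alpha=\mathcal R[z_\alpha],\qquad\alpha=1,2, \tag{5.1}$$

and the cost $J(u)=\int_0^1L(t,z,y)\,dt$.

**Theorem 5.1** *From a 3-SAT formula one can construct, in polynomial time, a rational $\delta>0$ and a 4-Lipschitz function $L$ with values in $[0,1]$ such that, for the system* (5.1),

$$\inf J=0\ \text{ if the formula is satisfiable},\qquad \inf J\ge\delta^4/32\ \text{ otherwise}.$$

*The number $1/\delta$ is polynomially bounded in the size of the formula, and $L$ can be evaluated at rational points in polynomial time. Consequently, unless* P = NP, *no algorithm finds $\inf J$ within $\varepsilon$ for all such $L$ with a number of bit operations and evaluations polynomial in $1/\varepsilon$.*

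**Proof.** The cost will force a truth assignment to be copied back and forth between the two memories. One clause is tested after each copy.

*Step 1: encoding.* Let the formula have $n$ variables and $b$ clauses, each containing three distinct variables. This problem is NP-complete [10]. Clause $e$ is satisfied by $\xi\in\{-1,1\}^n$ exactly when $\sum_ja_{ej}\xi_j\ge-1$. Here $a_{ej}=\pm1$ is the sign of the variable in the clause, and $a_{ej}=0$ if it is absent.

Copying will reverse the order of the variables, so for odd $e$ we list the coefficients in reverse order. The formula is then satisfiable if and only if there are $\xi^1,\dots,\xi^b\in\{-1,1\}^n$ with

$$\xi^e_{n+1-j}=\xi^{e-1}_j\quad(e\ge2),\qquad\sum_ja_{ej}\xi_j^e\ge-1\quad(e\ge1). \tag{5.2}$$

Put $a_{0j}=0$, $\ell=4n$, $S=1+b(n+1)$ and $\delta=1/(16\ell^2S)$. Define the blocks

$$\pi(\pm1)=\pm(1,1,1,1),\qquad\pi(0)=(-1,1,-1,1).$$

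The block $\pi(a)$ has sum $4a$. Denote its last entry by $\beta(a)$, and set

$$s^e(\xi)=\big(\xi_1\pi(a_{e1}),\dots,\xi_n\pi(a_{en})\big)\in\{-1,1\}^\ell.$$

Suppose that a memory holds $\chi_s$ with $s=s^e(\xi)$, and that its input increases from $0$. By (4.1), its output $y$ satisfies

$$y=4\delta^2\sum_ja_{ej}\xi_j\qquad\text{at the input }0, \tag{5.3}$$

$$y+\delta^2\beta(a_{ej})\xi_j\in4\delta^2\mathbb Z\qquad\text{at the input }2(4j-1)\delta. \tag{5.4}$$

For (5.4) we have used that $2i^2\equiv2\pmod4$ for odd $i$.

*Step 2: the cost.* Divide $[0,1]$ into $S$ equal slots, and each slot into quarters of length $4\ell^2\delta$. In every slot, let $\eta(t)$ vanish in the first quarter, rise linearly to $1$ in the second, equal $1$ in the third, and fall linearly to $0$ in the fourth. In the first slot, put

$$L_0=\max\{|z_2|,\ |z_1|-2\ell\delta\,\eta(t)\}.$$

The other slots form rounds $e=1,\dots,b$. Each round has $n$ copy slots followed by one test slot. In odd rounds component 1 is *read* and component 2 is *written*, and in even rounds the roles are exchanged. Denote the corresponding outputs by $y_{\rm r}$ and $y_{\rm w}$. The reference paths below begin each round at the origin and move at unit speed or rest.

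In the $j$-th copy slot, we define two reference paths $\zeta^\sigma$, $\sigma=\pm1$. In the first quarter, the read component increases from its previous reference value to $2(4j-1)\delta$, where it stays. The written component vanishes outside the third quarter. In that quarter it performs, in decreasing order, the four pulses of block $j'=n+1-j$, with signs $\sigma\pi(a_{ej'})$. We put

$$L_0=\min_{\sigma=\pm1}\Big\{|z-\zeta^\sigma(t)|+\eta(t)\operatorname{dist}\big(y_{\rm r}+\delta^2\beta(a_{e-1,j})\sigma,\ 4\delta^2\mathbb Z\big)\Big\}. \tag{5.5}$$

In the test slot there is one reference path $\zeta$. Its read component returns to $0$ in the first quarter, and its written component stays at $0$. We put

$$L_0=|z-\zeta(t)|+\eta(t)\min\{8\delta^2,(-4\delta^2-y_{\rm w})_+\}. \tag{5.6}$$

By **Lemma 4.2**, all movements fit into their quarters. At the ends of the slots, each expression reduces to the distance of $z$ from the common reference point, so $L_0$ is continuous. It is 1-Lipschitz in $z$ and in $y$. It is 2-Lipschitz in $t$, since $|\eta'|\le4S$, $32S\delta^2\le1$ and $8S\ell\delta\le1$. Thus $L=\min\{1,L_0\}$ has the stated regularity, and it can be evaluated in polynomial time.

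*Step 3: satisfiable formulas.* Let (5.2) hold, and let $\xi^0$ be the reversal of $\xi^1$. Write $s^0(\xi^0)$ into memory 1 during the third quarter of the first slot. Then follow the reference paths, with $\sigma=\xi_j^{e-1}$ in the $j$-th copy slot of round $e$.

The inputs are bounded by $2\ell\delta$, so both memories always vanish on $[2\ell\delta,1]$. By **Lemma 4.2**, round $e$ writes $s^e(\xi^e)$. By (5.2)–(5.4), the cost is zero.

*Step 4: controls of small cost.* Suppose that $J(u)<\delta^4/32$, and put $\gamma=\delta^2/2$. Since $z$ and $y$ are 1-Lipschitz in time, $L$ is 4-Lipschitz along the trajectory. A value $L\ge\gamma$ would imply $J\ge\gamma^2/8=\delta^4/32$. Hence $L_0<\gamma$ at all times.

Consider the third quarter of a copy slot. The two distances to $4\delta^2\mathbb Z$ in (5.5) have sum at least $2\delta^2$. So, at each time, exactly one of the two expressions in braces is smaller than $\gamma$. By continuity, the corresponding sign $\sigma$ is constant on this quarter. Call it $\xi^e_{n+1-j}$.

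Let $\hat z$ follow the reference paths with these signs. In the first slot, let $\hat z_2=0$, and let $\hat z_1$ be the truncation of $z_1$ to $[-2\ell\delta\eta,2\ell\delta\eta]$. Then $\hat z$ is continuous, $|\hat z|\le2\ell\delta$ and $|z-\hat z|<\gamma$. By (2.1), the outputs $\hat y_\alpha=\mathcal R[\hat z_\alpha]$ satisfy $|y-\hat y|\le\gamma$.

By **Lemma 4.2**, round $e$ of $\hat z$ writes exactly $s^e(\xi^e)$. For $e\ge2$, in the third quarter of the $j$-th copy slot, we have

$$\operatorname{dist}\big(\hat y_{\rm r}+\delta^2\beta(a_{e-1,j})\,\xi^e_{n+1-j},\ 4\delta^2\mathbb Z\big)<2\gamma=\delta^2.$$

By (5.4), this distance would be $2\delta^2$ if $\xi^e_{n+1-j}\ne\xi^{e-1}_j$. So the first condition in (5.2) holds.

In the third quarter of each test slot, (5.6) gives $\hat y_{\rm w}>-4\delta^2-2\gamma=-5\delta^2$. By (5.3), the integer $\sum_ja_{ej}\xi_j^e$ is at least $-1$. Thus (5.2) holds, and the formula is satisfiable.

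Finally, knowing $\inf J$ within $\varepsilon=\delta^4/100$ decides satisfiability, which proves the last assertion. □
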